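# A dimension-free power-type method for the largest eigenvalue (singular value) of bounded nonnegative tensors and complexity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal A$ be a tensor of fixed order $m\ge2$ and dimension $n$ with entries in $[0,1]$, let $\mathcal E$ be the all-ones tensor, and put $\omega=2-\frac1{m-1}$. We give a randomized power-type method which finds the spectral radius of $\mathcal A+\tau\mathcal E$ within $\epsilon n^{m-1}$ using $\tilde O(\epsilon^{-2}\tau^{-\omega})$ entries and operations, independently of $n$. No irreducibility, symmetry or spectral gap is assumed. The positions to be read can be chosen in advance. Among methods with this property the bound is optimal up to logarithmic factors, provided $\tau$ is small, $\epsilon\le c\ln^{-m}(1/\tau)$ and $n$ is large. The same exponent governs continuity in the cut norm. By symmetric embedding, the normalized largest singular value of any tensor with entries in $[0,1]$ is found within $\epsilon$ in $\tilde O(\epsilon^{-1-\omega})$ operations, which for matrices is optimal up to logarithmic factors. For the unperturbed spectral radius, the worst-case number of entries needed is $e^{1/(2\epsilon)}$ up to a power of $\epsilon$ when $m=2$. When $m\ge3$ and $\epsilon$ is small, it is a constant fraction of all entries.

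*MSC:* 15A18, 15A69, 65C05, 68Q17

*Keywords:* Nonnegative tensor; Eigenvalue; Singular value; Perturbation; Randomized algorithm; Complexity

## 1. Introduction

Let $\mathcal A=(a_{i_1\cdots i_m})$ be a real tensor of order $m\ge 2$ and dimension $n$, and write $d=m-1$. Following Qi [15] and Lim [10], a complex number $\lambda$ is an eigenvalue of $\mathcal A$ if some $x\ne0$ satisfies

$$(\mathcal Ax^{d})_i:=\sum_{t_1,\dots,t_d=1}^n a_{it_1\cdots t_d}x_{t_1}\cdots x_{t_d}=\lambda x_i^{d},\qquad i=1,\dots,n.$$

The largest modulus of an eigenvalue is the spectral radius $\rho(\mathcal A)$. For a nonnegative tensor it is itself an eigenvalue [3,19].

Ng, Qi and Zhou [14] introduced a power method for computing $\rho(\mathcal A)$. Hu, Huang and Qi [9] and Lins [12] proved linear convergence of such methods under structural conditions. Chen, Qi, Yang and Yang [4] treated arbitrary nonnegative tensors by applying the power method inexactly to $\mathcal A+\tau\mathcal E$ for decreasing $\tau$. They gave a complexity bound under the assumption that $\rho(\mathcal A+\tau\mathcal E)-\rho(\mathcal A)=O(\tau)$, and they reduced singular values to eigenvalues by embedding. Later, Friedland and Gaubert [7] obtained polynomial-time approximation through geometric programming. All these methods read the whole tensor, which may have $n^m$ nonzero entries.

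For some related problems a small sample is enough. Alon, Fernandez de la Vega, Kannan and Karpinski [1] showed this for dense constraint satisfaction problems. Bhattacharjee et al. [2] estimated all eigenvalues of a bounded symmetric matrix within $\epsilon n$ from a random principal submatrix. Swartworth and Woodruff [17] reduced its side to $\tilde O(\epsilon^{-2})$, that is, to $\tilde O(\epsilon^{-4})$ entries. For linear operators, power methods acting on random populations of indices were analyzed by Del Moral and Miclo [5] and by Lim and Weare [11]. We know of no dimension-free result for the eigenvalue problem of a nonsymmetric tensor.

In this paper we show that the perturbation used in [4] removes the dimension from the problem. For entries in $[0,1]$ we write

$$r_\tau=r_\tau(\mathcal A)=\frac{\rho(\mathcal A+\tau\mathcal E)}{n^{d}},\qquad \omega=2-\frac1d .$$

Our main result is that $\epsilon^{-2}\tau^{-\omega}$ entries, chosen in advance, are sufficient and necessary for estimating $r_\tau$ within $\epsilon$, up to logarithmic factors (Theorems 3.2 and 4.2). Necessity is proved for small $\tau$, $\epsilon\le c\ln^{-m}(1/\tau)$ and large $n$. For symmetric tensors and for singular values, the method solves the unperturbed problem in $\tilde O(\epsilon^{-3+1/d})$ operations. This is $\tilde O(\epsilon^{-2})$ for nonnegative matrices and $\tilde O(\epsilon^{-5/2})$ in order three. For general tensors of order at least three the perturbation is indispensable: changing one entry can move $r_0$ from $0$ to a positive constant.

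The method stores each iterate as a few random lists of indices, as in the linear particle methods. The $d$th root in the power step is taken without bias by a coin-tossing procedure of Wästlund [18] and Mendo [13]. The analysis uses two Hölder inequalities, related to the multiplicative convexity exploited in [6,12]. The first shows that sampling does not raise the growth rate. The second shows that sampling lowers it no more than removing a part of $\tau\mathcal E$ would. Thus the iterates need not be close to an eigenvector.

Section 2 collects the tools. Section 3 presents the algorithm and its analysis. Section 4 proves the cut norm bound and the optimality of $\omega$. Singular values are treated in Section 5, and the unperturbed spectral radius in Section 6.

We close this section with some notation. We put $[n]=\{1,\dots,n\}$ and $\langle x\rangle=\frac1n\sum_{i=1}^nx_i$, and abbreviate $a_{it_1\cdots t_d}$ to $a_{it}$. The vector $x^{[d]}$ has components $x_i^d$, and inequalities between vectors are componentwise. Implied constants depend only on $m$. The symbol $\tilde O$ also hides powers of the logarithms of the accuracy parameters, but never any dependence on $n$. Unless stated otherwise, $\mathcal A$ has entries in $[0,1]$ and $0<\tau,\epsilon\le1$.

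## 2. Preliminaries

We begin with the facts from Perron–Frobenius theory that we need.

**Lemma 2.1.** *(See [3,16,19].) Let $\mathcal B$ be a nonnegative tensor.*

1. *$\rho(\mathcal B)$ has a nonnegative eigenvector, which can be taken positive if $\mathcal B$ is positive.*
2. *If $0\ne x\ge0$ and $\mathcal Bx^d\ge\lambda x^{[d]}$, then $\rho(\mathcal B)\ge\lambda$. If $x>0$ and $\mathcal Bx^d\le\lambda x^{[d]}$, then $\rho(\mathcal B)\le\lambda$. In particular, $\rho$ is nondecreasing in the entries.*
3. *If $\mathcal B$ is symmetric, then $\rho(\mathcal B)=\max\{x^T\mathcal Bx^d: x\ge0,\ \|x\|_m=1\}$.*

Hence $\tau\le r_\tau\le2$, and the positive eigenvector of $\mathcal A+\tau\mathcal E$ with $\langle x\rangle=1$ satisfies

$$r_\tau x_i^d=n^{-d}(\mathcal Ax^d)_i+\tau\in[\tau,2].\tag{2.1}$$

**Definition 2.1.** An algorithm *estimates* a quantity within $\epsilon$ if, for every admissible tensor, its error is at most $\epsilon$ with probability at least $2/3$. Reading an entry, drawing a uniform index or a uniform real number, and performing an arithmetic operation each cost one unit. The algorithm is *nonadaptive* if it chooses all positions before reading any entry.

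Our lower bounds count only the entries read.

Suppose that a coin has an unknown heads probability $w>0$. The *root procedure* runs in rounds $j=1,2,\dots$. In round $j$ it tosses the coin and accepts on heads. On tails it rejects with probability $1/(dj)$, and otherwise continues.

**Lemma 2.2.** *(See [13,18].) The root procedure accepts with probability $w^{1/d}$. Its expected number of tosses is $w^{1/d-1}$.*

**Proof.** Round $j+1$ is reached with probability $(1-w)^j\prod_{l=1}^j(1-\frac1{dl})$. By the binomial series these numbers sum to $w^{1/d-1}$. Each round that is reached ends in acceptance with probability $w$. □

Fix $L\ge\ln16$. For a positive random variable $X$ with finitely many values, define the lower mean

$$\mathbb E_-X=\big(\mathbb EX^{-1/L}\big)^{-L}.$$

Like the expectation, it is monotone and homogeneous, and it may be computed by conditioning. We apply it to vectors componentwise.

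**Lemma 2.3.**

1. *Let each component of $G(y)$ be a positive linear combination of terms $(y_{t_1}\cdots y_{t_d})^{1/d}$. Then $\mathbb EG(Y)\le G(\mathbb EY)$ and $\mathbb E_-G(Y)\ge G(\mathbb E_-Y)$.*
2. *If $X\ge e^{-L}\,\mathbb EX$ always, then $\mathbb E_-X\ge\mathbb EX-2L\operatorname{Var}(X)/\mathbb EX$.*

**Proof.** For a single term, both inequalities in (1) are Hölder's inequality. They pass to sums because $\mathbb E$ is additive and $\mathbb E_-$ is superadditive, by Minkowski's inequality for negative exponents.

For (2), let $p=1/L$. The second derivative of $u^{-p}$ is decreasing, so the quotient $\big(u^{-p}-1+p(u-1)\big)/(u-1)^2$ is decreasing as well. At $u=e^{-L}$ it is at most $(e-1)(16/15)^2<2$. Therefore

$$u^{-p}\le1-p(u-1)+2(u-1)^2\qquad(u\ge e^{-L}).$$

Take $u=X/\mathbb EX$ and $V=\operatorname{Var}u$. Then $\mathbb E_-u\ge(1+2V)^{-L}\ge1-2LV$. □

## 3. Sampled power-type algorithm and convergence analysis

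In this section we first compare $r_\tau$ with a given threshold, and then locate it by bisection.

### 3.1. The threshold test

We adjoin an extra index $0$ and put $a_{it}=0$ whenever $i\in[n]$ and $t$ contains $0$. Let $e_0,\dots,e_n$ be the unit vectors, and let $|\xi|$ be the sum of the components of $\xi$. The inputs are $\tau$, a threshold $\lambda\in(0,2]$, and tolerances $\delta\in(0,1]$ and $\gamma\in(0,\frac12]$.

**Algorithm 3.1.**

*Step 1.* Set

$$\theta=\frac{\tau}{2^d},\qquad \kappa=\Big(\frac\lambda{2^m}\Big)^{1/d},\qquad L=\ln\frac{4^m}{\theta\lambda}.$$

Choose integers $K\ge10L/\delta$ and $M\ge16dL/(\gamma\theta\kappa)$. Put $\xi^{(0)}_l=\kappa e_0$ for $l=1,\dots,d$.

*Step 2.* For $k=1,\dots,K$ do the following.

- To toss the *coin of $i\in[n]$*, draw each $t_l$ independently from the distribution $\xi_l^{(k-1)}/|\xi_l^{(k-1)}|$, and return heads with probability $(a_{it}+\theta)/2$.
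- For each $l=1,\dots,d$ make $M$ independent *trials*. A trial draws a uniform $i\in[n]$ and keeps it if the root procedure, run with the coin of $i$, accepts.
- Set $\xi_l^{(k)}=\kappa e_0+\frac1M\sum e_i$, where the sum is over the kept trials of list $l$. Set $z_k=2\prod_{l=1}^d|\xi_l^{(k)}|$.

*Step 3.* Answer HIGH if $z_1\cdots z_K\ge10\lambda^K$, and LOW otherwise.

The vectors $\xi_l^{(k)}$ are stored as lists, so a toss costs $O(1)$. Note that $\kappa\le\frac12$ and $L\ge\ln16$.

We now describe the deterministic iteration which the algorithm follows. For $t\in\{0,\dots,n\}^d$ let $b_{0t}=2$, and let $b_{it}=a_{it}+\theta$ for $i\ge1$. Let $\nu_0=\kappa$, and let $\nu_j=1/n$ for $j\ge1$. For $y=(y_0,\dots,y_n)>0$ define

$$Z(y)=\sum_{j=0}^n\nu_jy_j^{1/d},\qquad G(y)_i=\sum_tb_{it}\prod_{l=1}^d\nu_{t_l}y_{t_l}^{1/d},\qquad G^-(y)_i=G(y)_i-\frac{\gamma\theta}2Z(y)^d .$$

Since $b_{it}\ge\theta$, both $G$ and $G^-$ have the form required in Lemma 2.3(1). They are monotone and homogeneous of degree one. Finally, put

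$$H_i^{(k)}=\sum_tb_{it}\prod_{l=1}^d\xi_l^{(k)}(t_l),\qquad w^{(k)}=\frac{H^{(k)}}{H^{(k)}_0},\qquad Y^{(k)}=z_1\cdots z_k\,w^{(k)}.$$

Then $Y^{(0)}=(1,\frac\theta2,\dots,\frac\theta2)$. For $k\ge1$ we have $H_0^{(k)}=z_k$ and $Y^{(k)}_0=z_1\cdots z_k$.

**Lemma 3.1.** *For $0\le k<K$,*

$$\mathbb EY^{(k+1)}\le G\big(\mathbb EY^{(k)}\big),\qquad \mathbb E_-Y^{(k+1)}\ge G^-\big(\mathbb E_-Y^{(k)}\big).$$

**Proof.** Condition on the first $k$ iterations. Write $w=w^{(k)}$, $Z=Z(w)$, $\xi_l=\xi_l^{(k+1)}$ and $H=H^{(k+1)}$.

The coin of $i$ has heads probability $w_i$, and $w_0=1$. By Lemma 2.2, the vectors $\xi_1,\dots,\xi_d$ are independent and $\mathbb E\xi_l(j)=p_j:=\nu_jw_j^{1/d}$. Hence $\mathbb EH=G(w)$.

The numbers $M\xi_l(j)$, $j\ge1$, are multinomial counts, and $\xi_l(0)$ is constant. Thus

$$\mathbb E\,\xi_l(j)\xi_l(j')\le p_j\Big(p_{j'}+\frac{\mathbf 1_{j=j'}}M\Big).$$

Expanding $H_i^2$ gives

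$$\operatorname{Var}H_i\le\sum_tb_{it}\prod_lp_{t_l}\sum_sb_{is}\Big[\prod_l\Big(p_{s_l}+\frac{\mathbf 1_{s_l=t_l}}M\Big)-\prod_lp_{s_l}\Big].$$

The bracket is nonnegative, and its sum over $s$ is $(Z+1/M)^d-Z^d$. Since $b_{is}\le2$, $Z\ge\kappa$ and $M\kappa\ge d$, we obtain

$$\operatorname{Var}H_i\le\frac{4d}{M\kappa}\,Z^d\,G(w)_i .$$

Moreover $H_i\ge\theta\kappa^d$ and $G(w)_i\le2(1+\kappa)^d\le2^m$, so $H_i\ge e^{-L}G(w)_i$. Lemma 2.3(2) and the choice of $M$ now yield

$$\mathbb E_-H_i\ge G(w)_i-\frac{8dL}{M\kappa}Z^d\ge G^-(w)_i .$$

We have $Y^{(k+1)}=z_1\cdots z_kH$. By homogeneity, its conditional expectation is $G(Y^{(k)})$ and its conditional lower mean is at least $G^-(Y^{(k)})$. It remains to remove the conditioning and apply Lemma 2.3(1). □

The two recursions give the convergence theorem.

**Theorem 3.1.** *If $r_\tau\le\lambda$, then Algorithm 3.1 answers LOW with probability at least $0.9$. If $r_{(1-\gamma)\tau}\ge e^\delta\lambda$, it answers HIGH with probability at least $0.9$. With the smallest allowed $K$ and $M$, its expected cost on any input is*

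$$O\big(L^2\delta^{-1}\gamma^{-1}\tau^{-\omega}\lambda^{-1/d}\big).$$

**Proof.** Every coin has heads probability at least $\theta/2$. By Lemma 2.2 the expected number of tosses is at most $dKM(2/\theta)^{1-1/d}$, which gives the cost.

Suppose $r_\tau\le\lambda$. Take $x$ as in (2.1), and put $y_i=x_i^d$ for $i\ge1$ and $y_0=\kappa^{-d}=2^m/\lambda$. Then $Z(y)=2$, so

$$G(y)_0=2^m=\lambda y_0,\qquad G(y)_i=n^{-d}(\mathcal Ax^d)_i+\tau\le\lambda y_i\quad(i\ge1).$$

By (2.1), $y_i\ge\tau/\lambda=\theta y_0/2$, and hence $Y^{(0)}\le y/y_0$. Lemma 3.1 and induction give $\mathbb EY_0^{(K)}\le\lambda^K$. Markov's inequality proves the first claim.

Now suppose $r_{\tau'}\ge e^\delta\lambda$, where $\tau'=(1-\gamma)\tau$. Take $x$ as in (2.1) for $\tau'$. Define $c>0$ by $c^d=(1-\gamma)e^{-\delta}$, and put $y_i=x_i^d$ for $i\ge1$ and $y_0=(c/\kappa)^d=2^mc^d/\lambda$. Then $Z(y)=1+c\ge2\sqrt c$. As $1-\gamma/2\ge\sqrt{1-\gamma}$, we get

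$$(1-\gamma/2)Z(y)^d\ge2^d(1-\gamma)e^{-\delta/2}.$$

Consequently

$$G^-(y)_0\ge2^m(1-\gamma)e^{-\delta/2}=e^{\delta/2}\lambda y_0,$$

$$G^-(y)_i\ge n^{-d}(\mathcal Ax^d)_i+e^{-\delta/2}\tau'\ge e^{-\delta/2}r_{\tau'}y_i\ge e^{\delta/2}\lambda y_i\quad(i\ge1).$$

By (2.1), $y_i\le2e^{-\delta}/\lambda\le y_0$, so $Y^{(0)}\ge\frac\theta2y/y_0\ge e^{-L}y/y_0$. Lemma 3.1 gives

$$\mathbb E_-Y_0^{(K)}\ge e^{K\delta/2-L}\lambda^K\ge e^{4L}\lambda^K.$$

Applying Markov's inequality to $(Y_0^{(K)})^{-1/L}$, we conclude that

$$\Pr\big(Y_0^{(K)}<10\lambda^K\big)\le(10e^{-4L})^{1/L}\le e^{-3}<0.1.\qquad\square$$

### 3.2. Computing complexity

As written, Algorithm 3.1 is adaptive. Apart from logarithms, it can be made nonadaptive at the price of a factor $1/\lambda$.

**Lemma 3.2.** *There is a nonadaptive version of Algorithm 3.1 with error probability at most $0.15$ and expected cost $\tilde O(\delta^{-1}\gamma^{-1}\tau^{-\omega}\lambda^{-1-1/d})$. To choose the positions, it suffices to know $n$ and $\tau$, and to know $\lambda,\delta,\gamma$ within constant factors.*

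**Proof.** Draw the indices of all $dKM$ trials in advance. For each trial, also draw in advance the decisions whether to reject after tails. Let $S$ be the first round in which the decision is to reject. The trial uses at most $S$ tosses. If $d=1$ then $S=1$, and in general $\Pr(S\ge j)\le j^{-1/d}$. Hence $\mathbb E\min(S,D)\le2D^{1-1/d}$ for every positive integer $D$.

The first iteration reads no entry. In later iterations we generate the tuple for a toss by rejection. A *proposal* consists of one uniformly chosen trial from each of the $d$ preceding lists, whether kept or not. When the proposal is used, each of its components is replaced by $0$ independently with probability $\kappa/(1+\kappa)$. The result is valid if all remaining trials were kept. A valid result has the required distribution, and it occurs with probability at least $(\kappa/2)^d\ge\lambda/4^m$. If it contains $0$, no entry is needed.

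Let $D=\lceil2\Lambda/\theta\rceil$ and $P=\lceil4^m\Lambda/\lambda\rceil$. For each of the first $\min(S,D)$ rounds of each trial, draw $P$ proposals in advance and read the corresponding entries. The probability that some trial runs out of rounds or proposals is at most $dKM(D+1)e^{-\Lambda}$. This is below $0.05$ for a suitable $\Lambda=O(\ln(KM))$. Otherwise we simulate Algorithm 3.1 exactly.

The expected cost is $O(KMD^{1-1/d}P)$, as claimed. The distribution of the positions depends only on $n,K,M,D,P$, and $K,M,D,P$ may be chosen from lower bounds for $\lambda,\delta,\gamma$. □

**Theorem 3.2.** *Let $\mathcal A$ be any tensor with entries in $[0,1]$.*

1. *A nonadaptive algorithm estimates $r_\tau$ within $\epsilon$ at cost $\tilde O(\epsilon^{-2}\tau^{-\omega})$.*
2. *An adaptive algorithm finds, with probability at least $2/3$, a number in $[r_0-\epsilon,\,r_\tau]$ at cost $\tilde O(\epsilon^{-1}\tau^{-\omega})$.*

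**Proof.** Let $h=\epsilon/3$ and $J=\lfloor2/h\rfloor$. For $1\le j\le J$, test $j$ uses $\lambda_j=jh$ and $\delta_j=1/(2j)$. In (1) we take $\gamma_j=1-e^{-\delta_j}$, and in (2) we take $\gamma_j=\frac12$. We assign the answer HIGH to $j=0$ and LOW to $j=J+1$. Bisection uses $O(\ln J)$ tests to find a $j$ with answer HIGH such that $j+1$ has answer LOW. We return $jh$.

Each test is decided by the majority of $O(\ln J)$ independent runs. With probability at least $0.9$, all tests performed then satisfy

$$\text{HIGH at }j\ \Rightarrow\ r_\tau\ge jh,\qquad\text{LOW at }j\ \Rightarrow\ r_{(1-\gamma_j)\tau}\le e^{\delta_j}jh .$$

In (1), monotonicity gives $r_{(1-\gamma_j)\tau}\ge e^{-\delta_j}r_\tau$. So LOW at $j$ implies $r_\tau\le e^{1/j}jh\le(j+2)h$. In (2), it implies $r_0\le(j+2)h$. These conclusions also hold for the two assigned answers. Hence the output has the stated accuracy.

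In (2), Theorem 3.1 bounds the expected cost of test $j$ by

$$\tilde O\big(j\lambda_j^{-1/d}\tau^{-\omega}\big)=\tilde O\big(h^{-1}\lambda_j^{1-1/d}\tau^{-\omega}\big)=\tilde O(\epsilon^{-1}\tau^{-\omega}).$$

In (1), Lemma 3.2 gives $\tilde O(j^2\lambda_j^{-1-1/d}\tau^{-\omega})=\tilde O(\epsilon^{-2}\tau^{-\omega})$. To make the whole search nonadaptive, we read in advance $O(\ln^2J)$ independent sets of positions for each dyadic range of $j$. Each run takes an unused set from the appropriate range.

Finally, we stop if the cost would exceed ten times the bound on its expectation. The probability of success remains at least $0.8$. □

## 4. Optimality of the exponent

The exponent $\omega$ also appears in a deterministic perturbation bound. The cut norm of a real tensor, introduced by Frieze and Kannan [8], is

$$\|\mathcal D\|_\square=n^{-m}\max_{S_1,\dots,S_m\subseteq[n]}\Big|\sum_{i_1\in S_1,\dots,i_m\in S_m}(\mathcal D)_{i_1\cdots i_m}\Big| .$$

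By multilinearity, the maximum is unchanged if the sets are replaced by vectors in $[0,1]^n$.

**Theorem 4.1.** *If $\mathcal A$ and $\mathcal B$ have the same order and dimension and entries in $[0,1]$, then*

$$\big|r_\tau(\mathcal A)^{m/d}-r_\tau(\mathcal B)^{m/d}\big|\le8\tau^{-\omega}\|\mathcal A-\mathcal B\|_\square .$$

**Proof.** Let $\beta=\|\mathcal A-\mathcal B\|_\square$, and assume $\lambda:=r_\tau(\mathcal B)\ge r_\tau(\mathcal A)$. Take $x$ as in (2.1) for $\mathcal B$. Put

$$f(v)=n^{-d}(\mathcal A+\tau\mathcal E)v^d,\qquad g=\lambda x^{[d]}-f(x)=n^{-d}(\mathcal B-\mathcal A)x^d.$$

Since $x_i^d\le2/\lambda$, the positive part of $g$ satisfies $\langle g_+\rangle\le2\beta/\lambda$.

Define $v_i=\min\{x_i,(f(x)_i/\lambda)^{1/d}\}$. Then $v_i^d\ge\tau/\lambda$ and $x_i^d-v_i^d=(g_i)_+/\lambda$. Using $x_i^d-v_i^d\ge dv_i^{d-1}(x_i-v_i)$, we get

$$\eta:=\langle x-v\rangle\le\frac{2\beta}d\,\lambda^{-1-1/d}\tau^{-1+1/d}.$$

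The entries of $\mathcal A+\tau\mathcal E$ are at most $2$, so $f(x)_i-f(v)_i\le2(1-(1-\eta)^d)\le2d\eta$. Also $f(x)_i\ge\lambda v_i^d\ge\tau$. Hence

$$f(v)_i\ge\lambda v_i^d-2d\eta\ge\lambda(1-2d\eta/\tau)v_i^d .$$

Lemma 2.1 gives $\lambda-r_\tau(\mathcal A)\le4\beta\lambda^{-1/d}\tau^{-\omega}$. The claim follows, because the derivative of $u^{m/d}$ is at most $2\lambda^{1/d}$ on $[0,\lambda]$. □

In the next example a small set of light rows has a large effect on $r_\tau$.

**Example 4.1.** Let $\tau$ be small and $b\in[2,3]$. Put $s=\tau^{1-1/d}/4$ and $q=(b^d-1)\tau$. Define $\mathcal A_b$ by

$$a_{it}=\begin{cases}q,& i\le sn,\\ \mathbf 1[t_1\le sn],& sn<i\le n/2,\\ \mathbf 1[t_1,\dots,t_d<i],& i>n/2.\end{cases}$$

Let $\tilde{\mathcal A}_b$ be obtained by replacing the entries $q$ with independent Bernoulli variables of mean $q$.

**Lemma 4.1.** *Let $T=\ln(1/\tau)$ be sufficiently large. There is a differentiable function $\ell:[2,3]\to[T/d,3T/d]$ with $\ell'\le-1/(8d)$ such that, as $n\to\infty$, we have $r_\tau(\mathcal A_b)\to\ell(b)^{-d}$, and $r_\tau(\tilde{\mathcal A}_b)\to\ell(b)^{-d}$ in probability.*

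**Proof.** Given $\ell\in[T/d,3T/d]$, define a positive function $x$ on $[0,1]$, with primitive $X(u)=\int_0^ux$, by

$$x(u)=\begin{cases}\ell b\tau^{1/d},&u\le s,\\ \ell\tau^{1/d}(1+\ell b/4)^{1/d},&s<u\le\frac12,\\ \ell\,(X(u)^d+\tau)^{1/d},&u>\frac12.\end{cases}$$

The last line is a differential equation for $X$, with initial value

$$X_0=X(\tfrac12)=\ell b\tau/4+(\tfrac12-s)\,\ell\tau^{1/d}(1+\ell b/4)^{1/d}.$$

The condition $X(1)=1$ is equivalent to

$$\Phi(\ell,b):=\int_{X_0}^1\frac{\mathrm dv}{(v^d+\tau)^{1/d}}-\frac\ell2=0 .$$

For large $T$ we have $\ell\ge4$ and $\tau^{1/d}\le X_0\le\tau^{1/d}T^{3}<1$. So the integral equals $T/d+O(\ln T)$, and $\Phi$ changes sign on $[T/d,3T/d]$.

The derivative of the integral with respect to $\ln X_0$ lies in $[-1,-\frac12]$. Also

$$0\le\frac{\partial\ln X_0}{\partial\ell}\le\frac2\ell,\qquad\frac{\partial\ln X_0}{\partial b}\ge\frac1{4d}.$$

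Thus $-1\le\Phi_\ell\le-\frac12$ and $\Phi_b\le-1/(8d)$. The root $\ell(b)$ is therefore unique and satisfies $\ell'\le-1/(8d)$.

At this root, $\ell^{-d}x(u)^d$ equals $q+\tau$, $X(s)+\tau$ and $X(u)^d+\tau$ on the three intervals, respectively. Put $x_i=x(i/n)$. Convergence of Riemann sums gives

$$n^{-d}\big((\mathcal A_b+\tau\mathcal E)x^d\big)_i=\ell^{-d}x_i^d+o(1)$$

uniformly in $i$. By Hoeffding's inequality and a union bound over the rows, the same holds for $\tilde{\mathcal A}_b$ with probability tending to one. The function $x$ is bounded away from zero, so Lemma 2.1(2) finishes the proof. □

Since $\|\mathcal A_3-\mathcal A_2\|_\square=O(\tau^\omega)$ and $\ell(3)^{-m}-\ell(2)^{-m}=\Omega(T^{-m-1})$, the factor $\tau^{-\omega}$ in Theorem 4.1 is optimal up to a power of $\ln(1/\tau)$. The random version of the example gives the lower bound for algorithms.

**Theorem 4.2.** *There is a constant $c=c(m)>0$ with the following property. Let $\tau\le c$ and $\epsilon\le c\ln^{-m}(1/\tau)$, and let $n$ be sufficiently large in terms of $m,\tau,\epsilon$. Suppose that an algorithm reads at most $Q$ entries and estimates $r_\tau$ within $\epsilon$ for all $0/1$ tensors of dimension $n$. Then*

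$$Q\ge\frac{c\,\epsilon^{-2}\tau^{-1}}{\ln^{2m}(1/\tau)}.$$

*If the algorithm is nonadaptive, then*

$$Q\ge\frac{c\,\epsilon^{-2}\tau^{-\omega}}{\ln^{2m}(1/\tau)}.$$

**Proof.** By Lemma 4.1, the derivative of $\ell(b)^{-d}$ is at least $c_1T^{-m}$ for some $c_1=c_1(m)>0$. Put $\Delta=3\epsilon T^m/c_1$, which is at most $1$ if $c$ is small.

Consider $\tilde{\mathcal A}_2$ and $\tilde{\mathcal A}_{2+\Delta}$, with the indices relabelled by a uniform permutation. Relabelling preserves the spectrum, and the two limiting values of $r_\tau$ differ by at least $3\epsilon$. Hence the two output distributions have total variation distance at least $\frac13-o(1)$. By Pinsker's inequality their relative entropy is at least $\frac15$ for large $n$.

Condition on the permutation and on the internal randomness of the algorithm. Only entries in the first $\lfloor sn\rfloor$ original rows depend on $b$. Each such entry that is read contributes at most

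$$\frac{(q-q')^2}{q'(1-q')}=O(\tau\Delta^2)$$

to the relative entropy, where $q,q'$ are the two Bernoulli means. The chain rule gives $Q\tau\Delta^2=\Omega(1)$.

For a nonadaptive algorithm the positions are independent of the permutation. On average at most $sQ$ of them fall in these rows, so $sQ\tau\Delta^2=\Omega(1)$. Finally, $s\tau=\tau^\omega/4$. □

## 5. Singular values and reformulation

We first apply Theorem 3.2 under the linear perturbation bound of [4, Assumption 3.1], written in our normalization.

**Corollary 5.1.** *Suppose that $r_\tau\le r_0+C\tau$ for all $\tau\in(0,1]$, with a known $C\ge1$. Then $r_0$ can be estimated within $\epsilon$ at cost $\tilde O(C^\omega\epsilon^{-1-\omega})$, where powers of $\ln(2C/\epsilon)$ are hidden. For symmetric tensors, including adjacency tensors of uniform hypergraphs, one may take $C=1$.*

**Proof.** Use Theorem 3.2(2) with $\tau=\epsilon/C$. On symmetric nonnegative tensors $\rho$ is subadditive by Lemma 2.1(3), and $\rho(\mathcal E)=n^d$. □

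Now let $\mathcal A\in[0,1]^{n_1\times\cdots\times n_m}$. Its largest singular value, in the sense of [4,10], is

$$\sigma(\mathcal A)=\max\{\mathcal A(u_1,\dots,u_m):u_k\ge0,\ \|u_k\|_m=1\},\tag{5.1}$$

where $\mathcal A(u_1,\dots,u_m)$ is the associated multilinear form. We normalize it by

$$\bar\sigma(\mathcal A)=\frac{\sigma(\mathcal A)}{(n_1\cdots n_m)^{d/m}}\in[0,1].$$

The symmetric embedding $\operatorname{sym}(\mathcal A)$ is indexed by the disjoint union of the $m$ index sets. An entry with one index from each set equals the corresponding entry of $\mathcal A$, and all other entries are zero. By [4, Corollary 5.2],

$$\rho(\operatorname{sym}(\mathcal A))=d!\,\sigma(\mathcal A).\tag{5.2}$$

**Theorem 5.1.** *For all dimensions $n_1,\dots,n_m$, the number $\bar\sigma(\mathcal A)$ can be estimated within $\epsilon$ at cost $\tilde O(\epsilon^{-3+1/d})$. For $\epsilon\le1/12$ and sufficiently large equal dimensions, every algorithm needs $\Omega(\epsilon^{-2})$ entries.*

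**Proof.** Replacing each index of one mode by $k$ copies multiplies (5.1) by $k^{d/m}$, by Hölder's inequality. So replication preserves $\bar\sigma$, and we may suppose that all dimensions equal $N$. Then (5.2) gives

$$r_0(\operatorname{sym}(\mathcal A))=d!\,m^{-d}\,\bar\sigma(\mathcal A),$$

and Corollary 5.1 applies. Neither the replicated tensor nor its embedding is formed. A uniform index is simulated by drawing a uniform mode and a uniform original index in that mode. Each entry of the embedding requires at most one entry of $\mathcal A$.

For the lower bound, take independent Bernoulli entries with mean $q=\frac12$ or $q=\frac12+3\epsilon$. As $N\to\infty$, all slice averages tend to $q$ uniformly, in probability. Lemma 2.1(2), applied to the embedding and the all-ones vector, shows that $\bar\sigma\to q$ in probability. Each entry contributes $O(\epsilon^2)$ to the relative entropy, and we conclude as in Theorem 4.2. □

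## 6. The unperturbed spectral radius

Without symmetry, the linear perturbation bound may fail. Contrary to a comment in [4], this happens already for $m=2$: the nilpotent $2\times2$ Jordan block $A$ has $\rho(A+\tau\mathcal E)=\tau+\sqrt{\tau+\tau^2}$. In this section we find the cost of estimating $r_0$ with no such assumption.

### 6.1. The matrix case

For matrices, the perturbation error still tends to zero uniformly in the dimension.

**Lemma 6.1.** *If $m=2$, then $0\le r_\tau-r_0\le1/\ln(1+1/\tau)$.*

**Proof.** Let $\mu=\rho(A+\tau\mathcal E)$ and $g=\mu-\rho(A)$. We may assume $g>0$. Order the positive eigenvector of $A+\tau\mathcal E$ so that $x_1\le\dots\le x_n$, and normalize it by $\sum x_i=1$. Put $s_k=\tau+x_1+\dots+x_k$, with $s_0=\tau$.

Let $x'$ be obtained from $x$ by setting its first $k-1$ components to zero. For $i\ge k$,

$$(Ax')_i\ge\mu x_i-s_{k-1}\ge(\mu-s_{k-1}/x_k)x_i .$$

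Lemma 2.1 gives $gx_k\le s_{k-1}$, that is, $s_k\le(1+1/g)s_{k-1}$. Thus $1+\tau\le\tau e^{n/g}$, which is the claim. □

**Theorem 6.1.** *Let $m=2$ and $\epsilon\le1/4$. Then $r_0$ can be estimated within $\epsilon$ at cost $\epsilon^{-O(1)}e^{1/(2\epsilon)}$. For sufficiently large $n$, every algorithm needs $\Omega(e^{1/(2\epsilon)})$ entries.*

**Proof.** Choose $\tau$ so that $1/\ln(1+1/\tau)=2(\epsilon-\epsilon^2)$. Then $1/\tau=O(e^{1/(2\epsilon)})$. Estimate $r_\tau$ within $\epsilon^2$ by Theorem 3.2, and subtract $\epsilon-\epsilon^2$. By Lemma 6.1 the error is at most $\epsilon$.

For the lower bound, let $a_{ij}=1$ for $j<i$, and let the other entries be independent Bernoulli variables of mean $q$. If $q=0$, then $r_0=0$. If $0<q<1$, the function $x(u)=q^{-u}$ satisfies

$$\int_0^ux+q\int_u^1x=\frac{1-q}{\ln(1/q)}\,x(u).$$

As in Lemma 4.1, it follows that $r_0\to(1-q)/\ln(1/q)$ in probability.

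Take $q=e^{1-1/(2\epsilon)}$. Then $q<2\epsilon$, so this limit exceeds $2\epsilon$. An algorithm reading $Q$ entries sees a difference from the case $q=0$ with probability at most $qQ$. Hence $qQ\ge\frac13-o(1)$. □

### 6.2. The higher order case

For $m\ge3$ there is no analogue of Lemma 6.1.

**Theorem 6.2.** *Let $m\ge3$ and $n\ge4$. There is a $0/1$ tensor $\mathcal A$ with $r_0(\mathcal A)=0$ such that:*

1. *$r_\tau(\mathcal A)\ge8^{-d}$ whenever $\tau\ge n^{-d}$;*
2. *there are at least $n^m/(2\cdot4^d)$ zero entries such that changing any one of them to $1$ gives $r_0\ge8^{-d}$.*

*Consequently, for $\epsilon<8^{-d}/2$, every algorithm estimating $r_0$ within $\epsilon$ reads at least $n^m/(6\cdot4^d)$ entries in the worst case.*

**Proof.** Let $h=\lceil n/2\rceil$. Put $a_{it}=1$ if $i>h$ and $t_1<i$, and $a_{it}=0$ otherwise. If $i$ is the first nonzero position of an eigenvector $x$, then $(\mathcal Ax^d)_i=0$. So every eigenvalue is zero.

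Fix $i_0\le h$. Let $x_{i_0}=1/n$, let $x_{h+j}=j/n$ for $1\le j\le n-h$, and let the other components be zero. Then $\langle x\rangle\ge\frac18$. For $i=h+j$, using $d\ge2$ and $x_i\le1$, we have

$$n^{-d}(\mathcal Ax^d)_i=\frac{1+j(j-1)/2}{n^2}\,\langle x\rangle^{d-1}\ge\frac{x_i^2}{4\cdot8^{d-1}}\ge8^{-d}x_i^d .$$

By Lemma 2.1, it remains to obtain the same inequality in row $i_0$.

For (1), the perturbation contributes $\tau\langle x\rangle^d\ge8^{-d}x_{i_0}^d$ to this row.

For (2), change $a_{i_0t}$ to $1$, where all $t_l>3n/4$. Then $x_{t_l}\ge\frac18$, and the new entry contributes at least $n^{-d}8^{-d}=8^{-d}x_{i_0}^d$. There are at least $(n/2)(n/4)^d$ choices of $(i_0,t)$.

An algorithm with the stated accuracy distinguishes $\mathcal A$ from each of these modifications. On input $\mathcal A$, it must therefore read each of the modified positions with probability at least $\frac13$. Summing over the positions proves the last assertion. □

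Table 1 collects the bounds, in the parameter ranges of the corresponding theorems.

**Table 1.** Number of entries needed for additive error $\epsilon$, with logarithmic factors omitted.

| Quantity | Algorithms | Upper bound | Lower bound |
|---|---|---|---|
| $r_\tau$ | nonadaptive | $\epsilon^{-2}\tau^{-2+1/d}$ | $\epsilon^{-2}\tau^{-2+1/d}$ |
| $r_\tau$ | all | $\epsilon^{-2}\tau^{-2+1/d}$ | $\epsilon^{-2}\tau^{-1}$ |
| $\bar\sigma$ | all | $\epsilon^{-3+1/d}$ | $\epsilon^{-2}$ |
| $r_0$, $m=2$ | all | $\epsilon^{-O(1)}e^{1/(2\epsilon)}$ | $e^{1/(2\epsilon)}$ |
| $r_0$, $m\ge3$ | all | $n^m$ | $n^m$ |

For matrices, the second and third rows are also sharp. For $m\ge3$ we have not closed these two gaps: adaptive algorithms may achieve a smaller exponent of $1/\tau$, and the largest singular value may be computable from $\tilde O(\epsilon^{-2})$ entries in every order.
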